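# FACET EQUILIBRIA OF SUBGAME PERFECT EQUILIBRIUM PROBLEMS WITHOUT COMPACTNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-period subgame perfect equilibrium problem with quadratic utilities, linear constraints, and a unique period-two equilibrium decomposes into games on polyhedra called facets. Macal and Hurter proved that every nonempty facet has an equilibrium when the feasible region is compact, a Slater condition holds, and best replies are unique. This paper removes the first two hypotheses and identifies the obstruction that can then arise. Consider a game on a polyhedron shared by the agents, with piecewise quadratic utilities that are concave in each agent's own decision. We prove that it has an equilibrium unless it has an *escape half-line*, at every point of which each moving agent gains by making its own part of the move alone. The condition is exact in the following sense: there is no escape half-line if and only if every nonempty polyhedral subset has an equilibrium. The existence statement also holds with unique best replies in place of concavity, unchanged for scalar decisions and with a modified half-line for vector decisions. When the hypotheses hold across facets, the result yields a subgame perfect equilibrium.

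**Keywords:** Games/group decisions, noncooperative: existence of equilibria with shared constraints. Programming, quadratic: theorems of the alternative.

---

Oligopoly models in which firms anticipate one another's future decisions lead to nested systems of mathematical programs. Macal and Hurter (1992) divided the feasible region of such a system into facets, one for each complementarity pattern of the period-two problem. Their main result, Theorem 18, gives an equilibrium on every nonempty facet, and their Theorem 29 places every subgame perfect equilibrium (SPE) among these facet equilibria. The proof uses compactness, the Slater condition, unique multipliers, and unique best replies. Relaxing compactness is the first extension they propose, and they suggest the Leray-Schauder theorem for the purpose.

A facet equilibrium problem is a game with a shared constraint set. For compact convex sets, Rosen (1965) proved existence with concave utilities, and Bueno, Calderón, and Cotrina (2022) did so with quasiconcave utilities. For unbounded sets, Calderón and Cotrina (2023) proved existence under coerciveness conditions. Their condition $(C_0)$ requires that from every feasible point of some sphere there be a move to a feasible point inside it, with no agent losing by its own part of the move. Such conditions are sufficient but not necessary.

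Two classical results suggest a sharper statement. For one agent, a concave quadratic program has a solution unless its objective increases without bound along a feasible half-line (Frank and Wolfe, 1956; Eaves, 1971). For quadratic games without coupled constraints, a similar half-line can be read from the terminal ray of complementary pivoting (Lemke, 1965; Eaves, 1978). With shared constraints, pivoting on the associated variational inequality yields information only about a *sum* of marginal utilities. That inequality may have no solution although the game has one. Schiro, Pang, and Shanbhag (2013) modified Lemke's method to reach some of these other equilibria.

This paper proves a theorem of the alternative, agent by agent, for shared constraints and piecewise quadratic utilities, together with its converse. To our knowledge, this has not been done before. The theorem contains Theorem 18 of Macal and Hurter and needs no coerciveness, monotonicity, or constraint qualification.

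Section 1 sets up the problem and defines escape half-lines. Section 2 states and proves the theorem. Section 3 treats computation and longer horizons, and Section 4 concludes.

## 1 SUBGAME PERFECT EQUILIBRIUM FORMULATION

This section reduces the two-period problem to a game in the period-one variables.

### 1.1 Notation

| Symbol | Meaning |
|---|---|
| $\alpha$ | number of agents, any finite number |
| $x=(x_1,\dots,x_\alpha)\in\mathbf R^n$ | period-one decisions; each $x_i$ may be a vector |
| $x_{-i}$ | period-one decisions of the agents other than $i$ |
| $y,\ \theta$ | period-two decisions and multipliers |
| $U_i(x,y)$ | total discounted utility of agent $i$, a quadratic function |
| $v^{(i)}$ | the vector equal to $v$ in block $i$ and zero elsewhere |
| $X_i(x)$ | the slice $\{w : (w,x_{-i})\in X\}$ of a set $X$ |
| $V'(p;v)$ | one-sided derivative of $V$ at $p$ in direction $v$ |

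Polyhedra are closed and convex, and may be unbounded. Norms are Euclidean.

### 1.2 Two-Period Formulation

All constraints are linear. Let $\Lambda$ be the polyhedron of those $x$ for which some $y$ satisfies the constraints of both periods. Every agent must keep $x$ in $\Lambda$. Thus a period-one constraint either involves only its owner's variables or is shared by all agents. Macal and Hurter use the same convention when they show that best replies remain in a facet.

**Assumption 1:** *The Karush-Kuhn-Tucker (KKT) conditions characterize each agent's optimal period-two decisions.* □

**Assumption 2:** *For each $x\in\Lambda$ there is exactly one period-two equilibrium $y(x)$. The multipliers need not be unique.* □

An index $f$ selects one member of each complementary pair in the KKT conditions to be zero. The *facet* $\Gamma_f$ is the resulting polyhedron of triples $(x,y,\theta)$ with $x\in\Lambda$, and $\Omega_f$ is its projection on the $x$ variables. The *reduced utility* of agent $i$ is
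$$V_i(x)=U_i(x,y(x)).$$

**Definition 3:** *A function on a polyhedron $X$ is piecewise quadratic if $X$ is a finite union of polyhedra on each of which the function agrees with a polynomial of degree at most two. Piecewise affine maps are defined in the same way.* □

Such functions are continuous, because the pieces are closed.

**Definition 4:** *A best reply of agent $i$ at $x\in X$ is a maximizer of $V_i(\cdot,x_{-i})$ on $X_i(x)$. A point $x\in X$ is an equilibrium on $X$ if every $x_i$ is a best reply at $x$. Agent $i$ is concave on $X$ if $V_i(\cdot,x_{-i})$ is concave on $X_i(x)$ for every $x\in X$.* □

**Proposition 5:** *Under Assumptions 1 and 2, each $V_i$ is quadratic on every $\Omega_f$ and piecewise quadratic on $\Lambda$. The facet equilibrium solutions (FESs) on $\Gamma_f$ correspond to the equilibria on $\Omega_f$, and the SPE solutions correspond to the equilibria on $\Lambda$.*

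**Proof:** The sets $\Omega_f$ are polyhedra, and they cover $\Lambda$. The projection of $\Gamma_f$ on $(x,y)$ is convex and is the graph of $y(\cdot)$ over $\Omega_f$. A map with a convex graph is affine, so $V_i$ is quadratic on $\Omega_f$.

In the facet problem, agent $i$ maximizes $U_i$ over $\Gamma_f$ with $x_{-i}$ fixed. In the SPE problem it maximizes over the union of the facets. Substituting $y=y(x)$ gives Definition 4 in each case. □

### 1.3 Escape Half-Lines

**Definition 6:** *Let $\{x+td:t\ge0\}\subseteq X$ with $d\ne0$. Agent $i$ is moving if $d_i\neq0$. The half-line is an escape half-line of $X$ if, at each of its points $z$ and for each moving agent $i$, there is $h>0$ with*
$$z+hd^{(i)}\in X\qquad\text{and}\qquad V_i(z+hd^{(i)})>V_i(z).\quad\square$$

Every moving agent must be both able and eager to advance alone. One moving agent that is blocked or indifferent is enough to disqualify a half-line.

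### 1.4 Numerical Example

Take two agents with scalar decisions $x,y\ge0$. Write $\delta=x_1-x_2$, and let
$$U_1=c_1x_1-\tfrac12\delta^2+y_1(\delta-1)-\tfrac12y_1^2,$$
$$U_2=c_2x_2-\tfrac12\delta^2+y_2(-\delta-1)-\tfrac12y_2^2.$$
Then $y_1=\max(\delta-1,0)$ and $y_2=\max(-\delta-1,0)$. Both agents are concave on $\Lambda=\mathbf R^2_+$, and their marginal reduced utilities are
$$c_1-\min(\delta,1)\qquad\text{and}\qquad c_2-\min(-\delta,1).\tag{1}$$

The facet $y=0$ projects onto the strip $\{x\ge0:|\delta|\le1\}$, whose only recession direction is $(1,1)$. Agent 1 is able and eager to advance when $\delta<\min(c_1,1)$, and agent 2 when $\delta>\max(-c_2,-1)$. Hence an escape half-line exists exactly when
$$\max(-c_2,-1)<\min(c_1,1).\tag{2}$$
When (2) holds, some agent wishes to advance at every point, so there is no FES. When (2) fails, Theorem 7 below gives an FES.

For $c=(5,-2)$, condition (2) fails, and every point with $\delta=1$ is an FES. Two standard approaches miss this case.

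- The variational inequality has no solution, because the marginal utilities sum to $3$ and the direction $(1,1)$ is always feasible.
- Condition $(C_0)$ fails on every circle about the origin. At the feasible point of the circle with largest $\delta$, every feasible point of smaller norm has a smaller $x_1$, which hurts agent 1.

## 2 EXISTENCE OF FACET EQUILIBRIUM SOLUTIONS

The main result is stated for any piecewise quadratic game. By Proposition 5 it applies both to $X=\Omega_f$ and to $X=\Lambda$.

**Theorem 7:** *Let $X$ be a nonempty polyhedron, and let $V_1,\dots,V_\alpha$ be piecewise quadratic on $X$.*

*(a) Suppose that every agent is concave on $X$. Then $X$ has an equilibrium or an escape half-line. More precisely, $X$ has no escape half-line if and only if every nonempty polyhedron $S\subseteq X$ has an equilibrium on $S$.*

*(b) Suppose that each agent in a set $J$ has a unique best reply $B_i(x)$ at every $x\in X$, and that the other agents are concave on $X$. If $X$ has no equilibrium, it contains a half-line with some direction $d\ne0$ on which the following hold at every point $z$:*

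- *each moving agent $i\notin J$ satisfies the requirement of Definition 6;*
- *each moving agent $i\in J$ has $z+hd^{(i)}\in X$ for some $h>0$, and $d_i\cdot(B_i(z)-z_i)>0$.*

*If the agents in $J$ have scalar decisions, this is an escape half-line.* □

A bounded facet contains no half-line. Part (b) therefore contains Theorem 18 of Macal and Hurter, without the Slater condition and without unique multipliers.

The proof has five steps:

1. Divide $X$ into cells, and compare derivatives at the two ends of a segment.
2. Show that, if there is no equilibrium, there are arbitrarily distant points at which the agents' replies point directly away from a fixed origin.
3. Convert these points into an escape half-line.
4. Thicken an escape half-line into a polyhedron without an equilibrium.
5. Reduce (b) to (a).

Step 2 is the Leray-Schauder argument, known in complementarity theory as the method of exceptional sequences (Smith, 1984). The new work is in Steps 3 and 4 and in the comparison that supports them.

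### 2.1 Properties of the Feasible Space

Fix a finite family $\mathcal A$ of affine functions that includes those defining $X$ and those defining the pieces of every $V_i$. Write $\hat\ell$ for the linear part of $\ell\in\mathcal A$.

A *cell* is a nonempty set obtained by prescribing the sign ($-$, $0$, or $+$) of every $\ell\in\mathcal A$. Cells are convex and relatively open. The closure $\bar F$ of a cell $F$ is obtained by weakening its strict inequalities. A cell that meets $X$ lies in $X$, and on its closure $V_i$ agrees with a quadratic $q_{iF}$, whose Hessian we denote by $H_{iF}$.

For a point $p$ and a vector $v$, the points $p+hv$ with small $h>0$ lie in a single cell $F(p,v)$. On this cell $\ell$ has the sign of $\ell(p)$ if $\ell(p)\neq0$, and the sign of $\hat\ell(v)$ otherwise. In particular, $p$ lies in its closure.

Say that $u$ *conforms* to $v$ if, for every $\ell\in\mathcal A$, the number $\hat\ell(u)$ is zero or has the sign of $\hat\ell(v)$. The term is borrowed from Rockafellar (1969).

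**Lemma 8:** *Suppose that $u$ conforms to $v$ and that $F=F(p,v)\subseteq X$. Then $p+hu\in\bar F$ for small $h\ge0$, and*
$$V_i'(p;u)=\nabla q_{iF}(p)\cdot u.$$

**Proof:** If $\ell(p)\ne0$, then $\ell(p+hu)$ keeps its sign for small $h$. If $\ell(p)=0$, then $\ell(p+hu)=h\hat\ell(u)$ is zero or has the sign of $\ell$ on $F$. Hence $p+hu\in\bar F$, where $V_i=q_{iF}$. □

Concavity says that the derivative in direction $v$ decreases as one travels along $v$. The next lemma gives the same conclusion for the derivative in a different direction $u$.

**Lemma 9:** *Let agent $i$ be concave. Let $u$ and $v\ne0$ be zero outside block $i$, and let $p,\,p+v\in X$. Suppose that $u$ conforms to $v$, and that for every cell $F\subseteq X$,*
$$u^TH_{iF}u<0\quad\Longrightarrow\quad u^TH_{iF}v\le0.\tag{3}$$
*Then $u$ is a feasible direction at $p$, $-u$ is a feasible direction at $p+v$, and*
$$V_i'(p;u)\ \ge\ -V_i'(p+v;-u).$$

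**Proof:** Choose $0=\lambda_0<\dots<\lambda_m=1$, and put $p_j=p+\lambda_jv$, so that each open segment from $p_{j-1}$ to $p_j$ lies in one cell $F_j\subseteq X$. Then
$$F_j=F(p_{j-1},v)=F(p_j,-v).$$
By Lemma 8, $u$ is feasible at $p_{j-1}$, $-u$ is feasible at $p_j$, and
$$-V_i'(p_j;-u)-V_i'(p_{j-1};u)=(\lambda_j-\lambda_{j-1})\,u^TH_{iF_j}v.\tag{4}$$

We claim that the right side is nonpositive. If $\ell$ vanishes on $F_j$, then $\hat\ell(v)=0$, and conformity gives $\hat\ell(u)=0$. Thus $u$ and $v$ are both parallel to $F_j$. Since $F_j$ is relatively open and agent $i$ is concave, $H_{iF_j}$ is negative semidefinite on their span. If $u^TH_{iF_j}u=0$, semidefiniteness forces $u^TH_{iF_j}v=0$. Otherwise (3) applies. This proves the claim.

For $0<j<m$, the function $h\mapsto V_i(p_j+hu)$ is defined and concave near zero. Therefore $V_i'(p_j;u)\le-V_i'(p_j;-u)$. Combining this with (4) gives
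$$V_i'(p_0;u)\ge-V_i'(p_1;-u)\ge V_i'(p_1;u)\ge\dots\ge-V_i'(p_m;-u).\quad\square$$

### 2.2 The Mapping T

Continuity of the slices of a polyhedron is well known, and it requires no Slater condition.

**Theorem (Hoffman, 1952):** *For each matrix $A$ there is a constant $\kappa$ with the following property. Whenever $\{w:Aw\le b\}$ is nonempty, the distance from any point $w'$ to this set is at most $\kappa\,|\max(Aw'-b,0)|$.* □

**Lemma 10:** *If $x^k\to x$ in $X$ and $w\in X_i(x)$, there are points $w^k\in X_i(x^k)$ with $w^k\to w$.*

**Proof:** The slices $X_i(x^k)$ are nonempty and have a common constraint matrix. The amount by which $w$ violates their constraints tends to zero. Apply Hoffman's theorem. □

For a concave agent, let $P_i(x)$ be the proximal reply, that is, the maximizer of
$$V_i(w,x_{-i})-\tfrac12|w-x_i|^2\qquad\text{over } w\in X_i(x).\tag{5}$$

**Lemma 11:** *The map $P_i$ is well defined and continuous on $X$. Moreover, $P_i(x)=x_i$ if and only if $x_i$ is a best reply at $x$.*

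**Proof:** Let $K(x)\ge0$ be the largest gain available to agent $i$ within distance one of $x_i$. The function $K$ is locally bounded. By concavity, the gain from moving to a point $w$ with $|w-x_i|\ge1$ is at most $K(x)|w-x_i|$. Hence the search in (5) can be confined to $|w-x_i|\le\max(1,2K(x))$. A maximizer exists, and it is unique by strict concavity.

Thus $P_i$ is locally bounded. By Lemma 10 and continuity of $V_i$, its graph is closed, so it is continuous. The last statement holds because the penalty in (5) has zero derivative at $w=x_i$ and $V_i(\cdot,x_{-i})$ is concave. □

Put $P=(P_1,\dots,P_\alpha)$ and
$$T(x)=x+\frac1\alpha\,\bigl(P(x)-x\bigr).$$
The point $T(x)$ is the average of the $\alpha$ points $(P_i(x),x_{-i})$, so it lies in $X$. This is the averaged mapping of Macal and Hurter with proximal replies and weight $1/\alpha$. A larger weight need not preserve $X$.

**Lemma 12:** *Let all agents be concave, and suppose that $X$ has no equilibrium. Fix $x^0\in X$. For every positive integer $k$ there are $x^k\in X$ and $s_k>0$ with*
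$$|x^k-x^0|=k,\qquad P(x^k)-x^k=s_k(x^k-x^0).\tag{6}$$

**Proof:** Let $D=\{x\in X:|x-x^0|\le k\}$. Let $r:X\to D$ fix the points of $D$ and move every other point radially toward $x^0$ until it reaches $D$. By Brouwer's theorem, $r\circ T$ has a fixed point $x^k\in D$.

If $T(x^k)\in D$, then $T(x^k)=x^k$, and $x^k$ is an equilibrium by Lemma 11. This is excluded. Hence $|x^k-x^0|=k$ and $T(x^k)-x^0=\nu(x^k-x^0)$ for some $\nu>1$. Take $s_k=\alpha(\nu-1)$. □

### 2.3 Existence of an Equilibrium

**Theorem 13:** *If all agents are concave and $X$ has no equilibrium, then $X$ has an escape half-line.*

**Proof:** Take the points of Lemma 12 and put $e^k=x^k-x^0$. There are finitely many sign patterns, so we may pass to a subsequence along which:

- $e^k/k\to d$, where $|d|=1$;
- all $x^k$ lie in one cell $F_0$;
- for each $i$ and each $\ell\in\mathcal A$, the sign of $\hat\ell\bigl((e^k)^{(i)}\bigr)$ does not depend on $k$.

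Dividing $\ell(x^k)$ by $k$ shows that $\hat\ell(d)$ is zero or has the sign of $\ell$ on $F_0$. Hence
$$z+td\in F_0\qquad\text{for all } z\in F_0,\ t\ge0.\tag{7}$$

Fix a moving agent $i$, and put
$$u=d^{(i)},\qquad v^k=s_k(e^k)^{(i)}.$$
The vectors $(e^k)^{(i)}/k$ converge to $u\ne0$ with a constant sign pattern. Therefore $u$ conforms to $v^k$. The same convergence shows that, for large $k$, we have $u\cdot v^k>0$ and condition (3) holds with $v=v^k$ for each of the finitely many cells. Discard finitely many terms so that this is true for all $k$ and all moving agents.

By (6), $x^k+v^k=(P_i(x^k),x^k_{-i})\in X$. Lemma 9 shows that $-u$ is feasible at this point. Optimality in (5) in the direction $-u$ gives
$$V_i'(x^k+v^k;-u)+u\cdot v^k\le0.$$
The inequality of Lemma 9 now yields
$$V_i'(x^k;u)\ \ge\ u\cdot v^k\ >\ 0.\tag{8}$$

It remains to extend (8) along a half-line. For $z\in F_0$, the cell $F(z,v^k)$ is determined by signs that depend on neither $z$ nor $k$. Call it $G$. Taking $z=x^k$ shows that $G\subseteq X$. By Lemma 8, $u$ is feasible at every $z\in F_0$, and
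$$V_i'(z;u)=\gamma_i(z),\qquad\text{where }\ \gamma_i(z)=\nabla q_{iG}(z)\cdot u.$$
The function $\gamma_i$ is affine, and $\gamma_i(x^k)>0$ for all $k$ by (8). Dividing by $k$ and passing to the limit shows that its linear part satisfies $\hat\gamma_i(d)\ge0$.

Now fix one index $k$ of the subsequence. By (7), for every $t\ge0$ and every moving agent,
$$V_i'(x^k+td;\,d^{(i)})=\gamma_i(x^k)+t\,\hat\gamma_i(d)>0.$$
Thus $\{x^k+td:t\ge0\}$ is an escape half-line. □

### 2.4 Necessity of the Condition

**Theorem 14:** *If all agents are concave and $X$ has an escape half-line, then some nonempty polyhedron $S\subseteq X$ has no equilibrium on $S$.*

**Proof:** Let the half-line be $\{x+td\}$, and let $I$ be the set of moving agents. After advancing $x$ along the half-line, we may assume that each $\hat\ell(d)$ is zero or has the sign of $\ell(x)$. For $\mu\in\mathbf R_+^I$ put
$$p(\mu)=\sum_{j\in I}\mu_jd^{(j)},$$
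and let $\mathbf 1_i$ denote the $i$th unit vector of $\mathbf R^I$.

Each $d^{(j)}$ is feasible at $x$, and $X$ is convex. Hence there is $\eta>0$ such that, for $\mu\in[0,\eta]^I$, the point $x+p(\mu)$ lies in $X$ and every $\ell$ with $\ell(x)\ne0$ keeps its sign there. For such $\mu$ and all $t\ge0$, the point $x+td+p(\mu)$ lies in the cell $G=F(x,p(\mu))\subseteq X$, and $x+td$ lies in $\bar G$. Expanding $q_{iG}$ gives
$$V_i(x+td+p(\mu))-V_i(x+td)=W_i(\mu)+t\,L_i(\mu),\tag{9}$$
where
$$W_i(\mu)=V_i(x+p(\mu))-V_i(x),\qquad L_i(\mu)=d^TH_{iG}\,p(\mu).$$

We show that $L_i$ is nondecreasing in $\mu_i$ for $i\in I$.

- Setting $t=1$ in (9) shows that $L_i$ is continuous on $[0,\eta]^I$.
- Dividing (9) by $t$ and letting $t\to\infty$ shows that $L_i$ is concave in $\mu_i$.
- The cell $G$ is unchanged when $\mu$ is multiplied by a positive number. Hence $L_i$ is positively homogeneous, and it extends to $\mathbf R_+^I$ with the two preceding properties.

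By Definition 6 and concavity, $V_i'(x+td;d^{(i)})>0$ for all $t\ge0$. By (9), this derivative equals $V_i'(x;d^{(i)})+tL_i(\mathbf 1_i)$. Therefore $L_i(\mathbf 1_i)\ge0$. For $\mu\ge0$ and $h>0$, concavity, homogeneity, and continuity now give
$$\frac{L_i(\mu+h\mathbf 1_i)-L_i(\mu)}{h}\ \ge\ \lim_{\rho\to\infty}\frac{L_i(\mu+\rho\mathbf 1_i)-L_i(\mu)}{\rho}=L_i(\mathbf 1_i)\ \ge\ 0.\tag{10}$$

Choose $h\in(0,\eta/2]$ with $W_i(h\mathbf 1_i)>0$ for all $i\in I$. By continuity, choose $\varepsilon\in(0,h]$ such that
$$W_i(\mu+h\mathbf 1_i)>W_i(\mu)\qquad\text{for all }\mu\in[0,\varepsilon]^I,\ i\in I.$$
Consider any point $z=x+td+p(\mu)$ with $t\ge0$ and $\mu\in[0,\varepsilon]^I$. By (9) and (10), $V_i(z+hd^{(i)})>V_i(z)$. Concavity then gives
$$V_i(z+\varepsilon d^{(i)})>V_i(z)\qquad\text{for all } i\in I.\tag{11}$$

Define the polyhedron
$$S=\{x+p(\lambda):\ \lambda\in\mathbf R^I_+,\ \ |\lambda_i-\lambda_j|\le\varepsilon\ \text{ for all } i,j\in I\}.$$
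Every point of $S$ has the form just considered, with $t=\min_j\lambda_j$. Hence $S\subseteq X$. An agent $i$ with the smallest $\lambda_i$ can add $\varepsilon$ to $\lambda_i$ without leaving $S$, and it gains by (11). Thus $S$ has no equilibrium. □

An escape half-line of a polyhedron $S\subseteq X$ is also one of $X$. Applying Theorem 13 to each such $S$, and Theorem 14 to $X$, proves Theorem 7(a).

### 2.5 Unique Best Replies

**Lemma 15:** *If agent $i$ has a unique best reply $B_i(x)$ at every $x\in X$, then $B_i$ is piecewise affine on $X$.*

**Proof:** Put $w=(B_i(x),x_{-i})$, and let $F$ be the cell containing $w$. Let $E$ be the space of vectors that are parallel to $F$ and zero outside block $i$. Then $w$ is a strict local maximizer of $q_{iF}$ on $w+E$, so $H_{iF}$ is negative definite on $E$. It follows that $w$ is the unique solution of the linear system
$$w\in\operatorname{aff}F,\qquad w_{-i}=x_{-i},\qquad \nabla q_{iF}(w)\perp E.$$
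The matrix of this system depends only on $F$, and its right side is affine in $x$. Hence there are finitely many affine maps $b_1,\dots,b_N$ such that $B_i(x)\in\{b_1(x),\dots,b_N(x)\}$ for every $x$.

Thus $B_i$ is locally bounded. Its graph is closed by Lemma 10, so it is continuous.

Add to $\mathcal A$ all coordinates of all differences $b_j-b_k$. On each resulting cell, two of the maps agree either everywhere or nowhere. A cell is connected and $B_i$ is continuous, so $B_i$ equals a single $b_j$ on the cell, and therefore on its closure. □

**Proof of Theorem 7(b):** For $i\in J$, replace $V_i$ by
$$\tilde V_i(x)=-|x_i-B_i(x)|^2.$$
The reply $B_i(x)$ depends only on $x_{-i}$. Hence $\tilde V_i$ is concave in $x_i$ and has the same best replies as $V_i$. By Lemma 15 it is piecewise quadratic.

If the original game has no equilibrium, neither has the modified game, and Theorem 13 gives an escape half-line of the modified game. For a moving agent $i\in J$, the inequality $\tilde V_i(z+hd^{(i)})>\tilde V_i(z)$ implies $d_i\cdot(B_i(z)-z_i)>0$.

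If $x_i$ is scalar, this means that $B_i(z)=z_i+h'd_i$ for some $h'>0$. That step is feasible, and it strictly raises $V_i$ because the best reply is unique. □

### 2.6 Implications for Facet and Subgame Perfect Equilibrium Solutions

**Corollary 16:** *Let Assumptions 1 and 2 hold. Suppose that, on the set named below, each agent either is concave or has a scalar decision and unique best replies.*

*(i) A nonempty $\Omega_f$ without an escape half-line contains an FES.*

*(ii) A nonempty $\Lambda$ without an escape half-line contains an SPE solution.*

**Proof:** Combine Proposition 5 and Theorem 7(b). □

In the example of Section 1.4, formula (1) shows that $\Lambda$ has no escape half-line when
$$c_1\le1,\qquad c_2\le1,\qquad c_1+c_2\le0.$$
Indeed, a direction with $d_1>d_2$ would require $c_1>1$, and one with $d_2>d_1$ would require $c_2>1$. The direction $(1,1)$ would then require $c_1+c_2>0$. Conversely, both marginal utilities in (1) are nonpositive at any SPE, which forces all three inequalities. So Corollary 16 finds exactly the parameters for which this problem has an SPE, including the boundary cases.

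Theorem 7 also gives a criterion that does not involve the linear terms. On a facet, write $\nabla_{x_i}V_i(x)=(c-Qx)_i$, using any quadratic extensions of the $V_i$. Changing the linear terms of the period-one utilities changes $c$ arbitrarily and leaves the facets as they are.

**Corollary 17:** *Let Assumptions 1 and 2 hold, and let all agents be concave on a nonempty $\Omega_f$. The following are equivalent.*

*(i) For every $c$, every nonempty polyhedron in $\Omega_f$ has an equilibrium.*

*(ii) For every nonzero recession direction $d$ of $\Omega_f$ such that all $d^{(j)}$ are parallel to $\operatorname{aff}\Omega_f$, some agent $i$ has $d_i\cdot(Qd)_i>0$.*

**Proof:** Along an escape half-line each $d^{(j)}$ is parallel to $\operatorname{aff}\Omega_f$. Each moving agent has $d_i\cdot(c-Qx-tQd)_i>0$ for all $t\ge0$, which forces $d_i\cdot(Qd)_i\le0$. Hence (ii) excludes escape half-lines for every $c$.

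If $d$ violates (ii), take $x$ in the relative interior of $\Omega_f$ and put $c=Qx+d$. Each $d^{(i)}$ is then feasible at $x+td$, and each moving agent's derivative is
$$|d_i|^2-t\,d_i\cdot(Qd)_i>0.$$
This is an escape half-line. Apply Theorem 7(a). □

For scalar decisions on the nonnegative orthant, (ii) says that $Q$ is strictly semimonotone. Cottle (1980) showed that this property characterizes solvability, for all constant terms, of a linear complementarity problem and all its principal subproblems. For concave agents, Corollary 17 extends that characterization to vector decisions and shared constraints.

### 2.7 Limits of the Theorem

The first three examples have neither an equilibrium nor an escape half-line.

1. *Concavity and uniqueness cannot both be dropped.* On the unit square take $V_1=(x_1-x_2)^2=-V_2$. Agent 2 always matches agent 1, and agent 1 then moves away.

2. *Cubic utilities are not covered.* On $\mathbf R^2_+$ take $V_1=(x_2^2+1)x_1-x_1^2/2$ and $V_2=x_1x_2-x_2^3/3$. Both agents are concave, and the best replies $x_1=x_2^2+1$ and $x_2=\sqrt{x_1}$ are inconsistent. On a half-line with $d_2>0$, the marginal utility of agent 2 is eventually negative. If $d_2=0$, that of agent 1 is.

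3. *Curved constraints are not covered.* Let one agent maximize $-w_1$ subject to $w\ge0$ and $w_1w_2\ge1$.

The passage to subsets in Theorem 7(a) is also needed. On $\mathbf R^2_+$, the game $V_i=2x_1x_2-x_i^2/2$ has an equilibrium at the origin and an escape half-line along the diagonal from $(1,1)$.

## 3 COMPUTATION AND LONGER HORIZONS

### 3.1 Testing a Facet

Suppose that decisions are scalar and the agents are concave on $\Omega_f=\{x:Ax\le b\}$. Let $\sigma\in\{-1,0,1\}^\alpha$ be nonzero, and let $I$ be its support.

**Proposition 18:** *There is an escape half-line of $\Omega_f$ whose direction has sign vector $\sigma$ if and only if both of the following linear systems are feasible.*

*(D) $Ad\le0$; $\ d_i=0$ for $i\notin I$; $\ \sigma_id_i\ge1$ and $\sigma_i(Qd)_i\le0$ for $i\in I$.*

*(P) $Ax\le b$, with strict inequality in each row $j$ such that $\sigma_iA_{ji}>0$ for some $i\in I$; $\ \sigma_i(c-Qx)_i>0$ for $i\in I$.*

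**Proof:** By concavity, (P) says that each moving agent has a feasible and profitable forward step at $x$. Under (D), the slacks and the marginal gains are nondecreasing along $x+td$, so this remains true for all $t\ge0$. Conversely, the starting point of an escape half-line satisfies (P). Its direction satisfies (D) after scaling, since otherwise a constraint would be violated or a marginal gain would become negative. □

For two agents, at most sixteen linear programs therefore decide whether the facet has an escape half-line. If it has none, an FES exists, and one continues to exist after any further linear period-one constraints that leave the facet nonempty.

### 3.2 Finding the Equilibria

The next proposition is a standard kind of polyhedrality statement; compare Robinson (1981) and Laine (2024). It is included to make the procedure complete.

**Proposition 19:** *Under the hypotheses of Theorem 7(a), the equilibria on $X$ form a finite, possibly empty, union of polyhedra.*

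**Proof:** Fix cells $F,G\subseteq X$ with $F\subseteq\bar G$, and fix an agent $i$. Consider the vectors $v$, zero outside block $i$, such that $z+hv\in\bar G$ for small $h>0$. They form a polyhedral cone that is the same for all $z\in F$. On this cone, $V_i'(z;v)=\nabla q_{iG}(z)\cdot v$.

Every feasible direction of agent $i$ at $z$ belongs to one of these cones. By concavity, $z\in F$ is an equilibrium exactly when $\nabla q_{iG}(z)\cdot v\le0$ for all $i$, all $G$, and each of the finitely many generators $v$. These conditions are linear in $z$, so the closure of the set of equilibria in $F$ is a polyhedron. The set of all equilibria is closed by Lemma 11, so it is the union of these closures. □

Thus finitely many linear programs find an equilibrium whenever one exists. Their number may be exponential. Since an SPE solution is an FES of every facet containing it, the FESs found in this way can be tested for global optimality as in the algorithm of Macal and Hurter.

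### 3.3 More Than Two Periods

Consider $\tau$ periods with quadratic utilities and linear constraints shared by all agents. Let $\Lambda_t$ be the polyhedron of histories through period $t$ that extend to a feasible play.

**Corollary 20:** *Suppose that, for $t=\tau,\dots,2$ in turn, the following hold once the later strategies are substituted:*

- *each agent's utility is concave in its own period-$t$ decision;*
- *the period-$t$ game has exactly one equilibrium after every history in $\Lambda_{t-1}$.*

*Then these strategies are piecewise affine, and the reduced period-one utilities are piecewise quadratic on $\Lambda_1$. In particular, suppose that $\Lambda_1$ is nonempty and that each agent is concave on $\Lambda_1$ or has a scalar decision and unique best replies there. Then an SPE exists unless $\Lambda_1$ has an escape half-line.*

**Proof:** Proceed backward in time. If the strategies after period $t$ are piecewise affine, the period-$t$ utilities are piecewise quadratic on $\Lambda_t$. Treat the history as the decision of an extra agent with constant utility. Proposition 19 then shows that the graph of the period-$t$ strategy is a finite union of polyhedra. The strategy is single-valued, so it is affine on the projection of each of them. At $t=1$, apply Theorem 7(b). □

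## 4 SUMMARY AND CONCLUSIONS

The facet existence theorem of Macal and Hurter has been extended to unbounded facets, with no constraint qualification and no uniqueness of multipliers. For concave agents, uniqueness of best replies is also unnecessary. An equilibrium can then fail to exist only if there is an escape half-line, and the absence of such half-lines is equivalent to existence on every nonempty polyhedral subset. Because the proof covers piecewise quadratic utilities, it also applies to the whole feasible region when its hypotheses hold there.

Three restrictions remain:

1. The period-two equilibrium must be unique, and coupled period-one constraints must be shared.
2. Reduced utilities need not be concave across facets, and best replies on $\Lambda$ need not be unique. The result therefore does not give an SPE for every problem. Related multi-leader games can have no equilibrium even on compact sets (Pang and Fukushima, 2005).
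3. For nonconcave agents with vector decisions, Theorem 7(b) shows only that the best reply makes an acute angle with the direction of motion. Whether a true escape half-line must exist in that case is left open.
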